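# Exact On-The-Fly Solving for Parity Games with Few Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a parity game is generated step by step, the part seen so far may already fix the winner of some vertices. Laveaux, Wesselink and Willemse characterised these vertices by means of safe sets. We strengthen their optimality theorem by showing that the optimum can be attained after every single step, in any order of exploration, at small total cost. For explicitly represented games with a fixed number $d$ of priorities, a deterministic algorithm reports each vertex at the step at which its winner becomes fixed, and supplies winning strategies. Its total time is $O(m+nu\log^{\lceil d/2\rceil}(2u))$ for $n$ vertices and $m$ edges, where $u\le n$ is the largest number of simultaneously undetermined vertices. On dense games this is within a polylogarithmic factor of the cost of the exploration itself, whereas known dynamic techniques give a cubic bound. For fixed $d$, a variant takes almost linear time if all strongly connected components have size $n^{o(1)}$. We also extend the characterisation from single vertices to all joint outcomes.

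## 1 Introduction

Parity games are played on directed graphs by two players, $\Diamond$ ('even') and $\square$ ('odd'). Many problems in model checking, equivalence checking and synthesis amount to finding the winner of one vertex in such a game. The graph is usually produced from a compact specification by an expensive exploration, which one would like to stop as soon as the answer is known.

Laveaux, Wesselink and Willemse [11] determined when this is possible. They model the explored part as an *incomplete* parity game, in which some vertices may still gain successors. Their optimality theorem [11, Theorem 1] says that a vertex has the same winner in all extensions exactly when it lies in a dominion inside that player's *safe* set. The theorem concerns one incomplete game. To stop at the earliest moment, one has to apply it after every step. Even a linear-time solver, called once per explored vertex, would then take $\Theta(n^3)$ time on a dense game. The implementation in [11] keeps its overhead low by postponing solver calls and by using partial solvers, and so may stop later than necessary.

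In this paper we show that, for few priorities, one can have both the earliest stop and a small total cost. Our main result (Theorem 2) is an algorithm that holds the optimal partition of [11] after every step of an arbitrary exploration. It also holds positional strategies that win in all extensions and are never revised. For a fixed number $d$ of priorities its total time is
$$O\big(m+nu\log^{\lceil d/2\rceil}(2u)\big),$$
where at most $u$ vertices are undetermined at any moment. This is always $O(n^2\log^{\lceil d/2\rceil}n)$. An exploration can have $n^2$ steps, so as a function of $n$ the bound is optimal up to the logarithmic factors. A variant replaces $u$ by the size of the largest strongly connected component, at the price of a logarithmic factor and an almost linear term.

The algorithm lifts a progress measure whose values are the leaves of a tree. Each node of the tree has a capacity, and some correct measure respects all capacities. If the edges at one vertex are inspected too often inside a node, then they witness that the node is too small, and the vertex can skip the rest of it. Since an exploration never removes an edge, such witnesses remain valid in all later games.

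The theorem of [11] treats each vertex separately. We also describe which combinations of winners can occur (Theorem 1), and show that recognising these is NP-complete already for two vertices (Proposition 1).

*Related Work.* Solving an optimistic game for each player is familiar from three-valued model checking [7]. Local solvers such as [6,12] choose their own exploration order, whereas here the order is arbitrary. Stanford and Veanes [13] study explorations for one-player reachability and obtain logarithmic amortised time per edge.

The closest result for two players that we know of is due to Chatterjee and Henzinger [2]. They maintain the winning set of a Büchi game under insertions, or under deletions, of one player's edges in total time $O(nm)$, by resuming the lifting of a progress measure [9]. With the measures of Jurdziński and Lazić [10], that method can be adapted to explorations and gives $O(nm)$ up to logarithmic factors for fixed $d$. We improve $nm$ to $m+nu$, up to logarithmic factors. Unlike [2], we do not support arbitrary edge deletions.

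Several of our ingredients are borrowed. The tree and the median argument are from [10]; we additionally count how many items are placed below each node. Counters and cached labels were used for incremental cycle detection by Bender, Fineman, Gilbert and Tarjan [1]. The static algorithms of [2,3] already use the fact that a vertex with many predecessors of one player has a large attractor for that player.

Polynomial-time algorithms for general parity games have recently been announced; Comin [5] states the bound $O(m+n^{40}(d+1))$. For large $d$ our bound is quasi-polynomial, and repeated calls to such a solver are asymptotically faster. Our improvement concerns small $d$. In particular, our total time is $n^{2+o(1)}$ whenever $d=o(\log n)$.

*Structure of the paper.* Section 2 fixes notation. Section 3 treats incomplete games and states the main theorem. Section 4 presents the lifting algorithm. Section 5 confines it to the undetermined vertices and completes the proof.

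## 2 Preliminaries

A *parity game* $G=(V,E,p,(V_\Diamond,V_\square))$ consists of a finite directed graph, a priority function $p:V\to\mathbb N$, and a partition of $V$ between the players. We write $\alpha$ for a player, $\bar\alpha$ for her opponent, $vE$ for the successors of $v$, and $G\cap U$ for the subgame induced by $U$.

*Plays and strategies.* A play is a maximal path, in which the owner of each vertex chooses the next one. A finite play is lost by the owner of its last vertex. An infinite play is won by $\Diamond$ if the least priority occurring infinitely often is even, and by $\square$ otherwise. A strategy is *positional* if its choice depends only on the current vertex. We use positional determinacy [14]: every vertex is won by exactly one player, and each player has one positional strategy that wins from all vertices she wins. Plays from these vertices that follow this strategy stay among them.

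*Dominions and attractors.* A set $D$ is an *$\alpha$-dominion* if $\alpha$ has a strategy that wins from every vertex of $D$ and keeps the play in $D$. Such a strategy can be taken positional. The *attractor* $\mathsf{Attr}_\alpha(G,U)$ is the set of vertices from which $\alpha$ can force a visit to $U$.

Running times refer to a unit-cost RAM whose words can address the memory used. Logarithms are binary.

## 3 Incomplete Parity Games

We first recall the setting of [11].

**Definition 1.** An *incomplete parity game* is a pair $\mathcal G=(G,I)$ with $I\subseteq V$. Vertices in $I$ are *incomplete*, and the others are *complete*. A pair $\mathcal G'=(G',I')$ is an *extension* of $\mathcal G$, written $\mathcal G\sqsubseteq\mathcal G'$, if

1. $V\subseteq V'$ and $E\subseteq E'$, and the vertices of $V$ keep their owners and priorities;
2. every $v\in V\setminus I$ satisfies $v\notin I'$ and $vE'=vE$.

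The formula in [11, Definition 3] only forbids new edges from complete vertices into $V$. We follow the accompanying text and proofs, which forbid all new successors. The relation $\sqsubseteq$ is reflexive and transitive. The winner of a vertex in $(G,I)$ means its winner in $G$.

**Definition 2.** Let $O_\alpha(\mathcal G)$ be the set of vertices of $V$ that $\alpha$ wins in some extension of $\mathcal G$. Put $W_\alpha=V\setminus O_{\bar\alpha}$ and $W_?=O_\Diamond\cap O_\square$. The vertices of $W_?$ are *undetermined*.

Thus $W_\alpha$ consists of the vertices that $\alpha$ wins in all extensions, and $W_\Diamond,W_\square,W_?$ partition $V$. By transitivity,
$$\mathcal G\sqsubseteq\mathcal G'\quad\text{implies}\quad O_\alpha(\mathcal G')\cap V\subseteq O_\alpha(\mathcal G).\tag{1}$$

For $X\subseteq I$, obtain $G_X$ from $G$ as follows. For each player $\alpha$, add a sink $z_\alpha$ of priority $0$ owned by $\bar\alpha$, and an edge to $z_\alpha$ from every vertex of $X\cap V_\alpha$. Then $(G_X,\emptyset)$ extends $\mathcal G$. We write $G^\alpha$ for $G_{I\cap V_\alpha}$ and call it the *optimistic game* for $\alpha$. As in [11], let $\mathsf{safe}_\alpha(\mathcal G)=V\setminus\mathsf{Attr}_{\bar\alpha}(G,I\cap V_{\bar\alpha})$.

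**Theorem 1.** *Let $\mathcal G=(G,I)$ be an incomplete parity game.*

1. *For every extension $\mathcal G'$ there is an $X\subseteq I$ such that each vertex of $V$ has the same winner in $G'$ and in $G_X$.*
2. *$O_\alpha$ is the set of vertices of $V$ that $\alpha$ wins in $G^\alpha$.*
3. *$W_\alpha$ is the largest $\alpha$-dominion of $G$ that is disjoint from $I\cap V_{\bar\alpha}$. It equals the union of the $\alpha$-dominions of $G\cap\mathsf{safe}_\alpha(\mathcal G)$.*

Item 3 recovers the optimality theorem of [11], and item 2 is implicit in its proof.

*Proof.* For item 1, let $X$ be the set of vertices in $I$ that are won by their owner in $G'$. Fix $\alpha$, her winning set $D$ in $G'$, and a positional winning strategy $\sigma$ on $D$. In $G_X$, let her move to $z_\alpha$ from her vertices in $X$. Her other vertices in $D\cap V$ are complete in $\mathcal G$, so there she can follow $\sigma$. The vertices of $\bar\alpha$ in $D\cap V$ are not in $X$, so his moves from them are moves of $G'$. A play from $D\cap V$ therefore ends in a sink of $\bar\alpha$, or is an infinite play of $G'$ that follows $\sigma$. Hence $\alpha$ wins $D\cap V$ in $G_X$. This holds for both players.

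For item 2, note that passing from $G_X$ to $G^\alpha$ only adds edges of $\alpha$ and removes edges of $\bar\alpha$. So $\alpha$ keeps all vertices she won, and the claim follows from item 1.

For item 3, item 2 shows that $W_\alpha$ is the set of vertices of $V$ that $\alpha$ wins in $G^{\bar\alpha}$. In that game $z_\alpha$ has no predecessor and $\bar\alpha$ wins $I\cap V_{\bar\alpha}$. So $W_\alpha$ is an $\alpha$-dominion of $G$ disjoint from $I\cap V_{\bar\alpha}$. Any such dominion is also one in $G^{\bar\alpha}$, and so lies in $W_\alpha$. It also lies in $\mathsf{safe}_\alpha(\mathcal G)$, because $\alpha$ can keep the play inside it. Conversely, no edge of $\bar\alpha$ leaves $\mathsf{safe}_\alpha(\mathcal G)$, so every $\alpha$-dominion of that subgame is an $\alpha$-dominion of $G$ disjoint from $I\cap V_{\bar\alpha}$. ∎

By item 2, two games answer all questions about single vertices. Questions about pairs are harder.

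**Proposition 1.** *Given $\mathcal G$ and vertices $v_1,v_2$, it is NP-complete to decide whether some extension has $v_1$ won by $\Diamond$ and $v_2$ won by $\square$.*

*Proof.* For membership, guess $X$ and positional strategies in $G_X$. For hardness, take a CNF formula and make each literal an incomplete sink of $\Diamond$. All other vertices are complete, and all priorities are $0$. Each clause is a $\Diamond$-vertex with edges to its literals, and $v_1$ is a $\square$-vertex with edges to all clauses. Each variable is a $\square$-vertex with edges to its two literals, and $v_2$ is a $\Diamond$-vertex with edges to all variables. In $G_X$, player $\Diamond$ wins $v_1$ iff $X$ meets every clause, and $\square$ wins $v_2$ iff $X$ contains no complementary pair. ∎

We now turn from one incomplete game to a sequence of them.

**Definition 3.** An *exploration* is a finite sequence $\mathcal G_0\sqsubseteq\mathcal G_1\sqsubseteq\cdots$ that starts with the empty game. Each *step* does one of the following:

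- it adds an isolated incomplete vertex, with its owner and priority;
- it adds a new edge leaving an incomplete vertex;
- it makes an incomplete vertex complete.

Every extension can be reached by steps: first add the vertices, then add the edges, and then complete vertices. The definition therefore covers all exploration orders.

Let $n$ and $m$ be the numbers of vertices and edges of the last game. Let $s$ be the size of its largest strongly connected component, and let $u=\max_t|W_?(\mathcal G_t)|$.

*Example 1.* A vertex that can only reach complete vertices is determined. Consider a depth-first exploration that completes each vertex on backtracking. Then every vertex of a finished strongly connected component is determined, so $u$ is at most the maximal size of the stack in Tarjan's component algorithm. ∎

We can now state the main result.

**Theorem 2.** *Consider explorations with priorities in $\{0,\dots,d-1\}$, and put*
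$$h=\lceil d/2\rceil,\qquad B(k)=\binom{\lceil\log k\rceil+h+4}{h}.$$
*There is a deterministic algorithm that knows only $d$ in advance and receives the steps one at a time. After step $t$, and before receiving the next step, it explicitly holds*

- *the partition $W_\Diamond(\mathcal G_t),\ W_\square(\mathcal G_t),\ W_?(\mathcal G_t)$;*
- *for each $\alpha$, a positional strategy that wins from $W_\alpha(\mathcal G_t)$ in every extension of $\mathcal G_t$. Its moves are never changed later.*

*The algorithm can be implemented to run in either of the following total times:*

(a) $O\big(m+n\,u\,B(u)\big)$;

(b) $(n+m)^{1+o(1)}+O\big(n\,s\,B(s)\log(2s)\big)$.

For fixed $d$ we have $B(k)=O(\log^h(2k))$, and for $d=o(\log n)$ we have $B(n)=n^{o(1)}$. By Definition 2, no sound procedure that sees only the exploration can announce the winner of any vertex at an earlier step.

## 4 On-the-fly Solving

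In this section we maintain $O_\alpha$ for one player, given a bound on the number of vertices.

**Proposition 2.** *Given $d$, $k$ and $\alpha$, one can deterministically maintain $O_\alpha$ along any exploration with at most $k$ vertices and priorities below $d$, in total time*
$$O\Big(k^2\binom{\lceil\log k\rceil+h+2}{h}\Big).$$
*Each vertex is reported at the step at which it leaves $O_\alpha$. After each step, a positional strategy that wins from $O_\alpha$ in $G^\alpha$ can be read off in constant time per vertex.*

We may assume that $\alpha=\Diamond$ and that priorities are at most $2h$. For $\alpha=\square$, exchange the owners and add one to all priorities.

### 4.1 Trees with Capacities

We define ordered trees $T(g,j)$ for $g,j\ge0$. The tree $T(g,0)$ is empty. For $j\ge1$, the tree $T(g,j)$ has a root of *rank* $g$ and *capacity* $2^j$. If $g=0$, the root is a leaf. Otherwise its subtrees are, from left to right,
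$$T(g,j-1),\qquad T(g-1,j),\qquad T(g,j-1),$$
with empty ones omitted. We write $\mathrm{cap}(x)$ for the capacity of a node $x$. A leaf counts as lying below itself.

Leaves are ordered from left to right. For $0\le i\le g$, an *$i$-block* is the set of leaves below a topmost node of rank $g-i$. The $i$-blocks partition the leaves into intervals. These partitions become finer as $i$ grows, and the $g$-blocks are single leaves. We write $\ell\le_i\ell'$ if the $i$-block of $\ell$ equals or precedes that of $\ell'$. For tuples in $\mathbb N^g$, the relation $\le_i$ compares the first $i$ components lexicographically.

The following lemma is a counting version of the tree coding lemma of [10].

**Lemma 1.**

1. *The capacities in $T(g,j)$ sum to at most $2^{j+1}\binom{g+j}{g}$.*
2. *Let $\rho:Y\to\mathbb N^g$ with $|Y|<2^j$. There is a map $e$ from $Y$ to the leaves of $T(g,j)$ such that $\rho(a)\le_i\rho(b)$ iff $e(a)\le_i e(b)$, for all $a,b,i$, and fewer than $\mathrm{cap}(x)$ elements are mapped below any node $x$.*

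*Proof.* Write the sum of the capacities as $2^j(f(g,j)-1)$. Then $f(g,0)=1$, and for $g,j\ge1$ we have $f(0,j)=2$ and $f(g,j)=f(g,j-1)+f(g-1,j)$. Hence $f(g,j)\le2\binom{g+j}{g}$.

We prove item 2 by induction on $g+j$. It is trivial if $Y=\emptyset$ or $g=0$. Otherwise let $M$ be a median of the first components, counted with multiplicity. At most $|Y|/2<2^{j-1}$ elements have a smaller first component, and we map these into the left subtree by induction. Those with a larger first component go into the right subtree. For the remaining elements we delete the first component and use the middle subtree. For $i\ge1$, the $i$-blocks of $T(g,j)$ are the $i$-blocks of the outer subtrees and the $(i-1)$-blocks of the middle one. So all comparisons are preserved. The capacity bound holds at the root by assumption and elsewhere by induction. ∎

Fix $j=\lceil\log k\rceil+2$ and $T=T(h,j)$. A *label* is a leaf of $T$ or an additional greatest element $\top$. For a leaf $\ell$ and a priority $p$, put $i=\lceil p/2\rceil$. Let $\mathrm{prog}(\ell,p)$ be the least leaf $\ell'$ with $\ell'\ge_i\ell$ if $p$ is even, and the least leaf $\ell'$ with $\ell'>_i\ell$ if $p$ is odd. If there is no such leaf, or if $\ell=\top$, the value is $\top$. This function is monotone in $\ell$.

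### 4.2 Consistent Labellings

Each vertex $v$ has two *tokens*, $v^\circ$ and $v^\bullet$. The first carries the measure of $v$. The second stands for the measure of the successor that the owner of $v$ prefers. Each edge $(v,w)$ gives one *arc* between tokens:
$$(v^\bullet,w^\circ)\ \text{ if }v\in V_\square,\qquad\qquad(w^\circ,v^\bullet)\ \text{ if }v\in V_\Diamond.$$
Distinct edges give distinct arcs.

**Definition 4.** A map $\lambda$ from tokens to labels is *consistent* if the following hold.

- **(C1)** $\lambda(a)\ge\lambda(b)$ for every arc $(a,b)$.
- **(C2)** Every complete $v\in V_\Diamond$ with $\lambda(v^\bullet)\ne\top$ has a successor $w$ with $\lambda(w^\circ)=\lambda(v^\bullet)$.
- **(C3)** $\lambda(v^\circ)\ge\mathrm{prog}(\lambda(v^\bullet),p(v))$ for every vertex $v$.

It is *light* if, for every node $x$, fewer than $\mathrm{cap}(x)$ tokens have their label below $x$. We put $D(\lambda)=\{v\mid\lambda(v^\circ)\ne\top\}$.

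An ordinary progress measure constrains only one edge at each $\Diamond$-vertex. Here every edge gives an inequality. This will allow one counting argument to handle the edges of both players.

**Lemma 2.** *Let $\lambda$ be consistent. Then $\Diamond$ wins from $D(\lambda)$ in $G^\Diamond$ by moving to $z_\Diamond$ at her incomplete vertices and to a successor as in (C2) at her complete ones. In particular, $D(\lambda)\subseteq O_\Diamond$.*

*Proof.* For $v\in D(\lambda)$, condition (C3) gives $\lambda(v^\bullet)\ne\top$, so $\Diamond$ is never stuck in $D(\lambda)$. Every move $(v,w)\in E$ from $D(\lambda)$ that the strategy permits has $\lambda(w^\circ)\le\lambda(v^\bullet)$, by (C1) or (C2). Hence $w\in D(\lambda)$ and $\lambda(v^\circ)\ge\mathrm{prog}(\lambda(w^\circ),p(v))$.

Suppose that an infinite play has an odd least recurring priority $p$, and let $i=\lceil p/2\rceil$. From some point on, all priorities are at least $p$. From then on the $i$-block of $\lambda(v^\circ)$ never moves right along the play, and it moves left at each occurrence of $p$. This is impossible in a finite tree. ∎

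**Lemma 3.** *Every incomplete game with at most $k$ vertices and priorities at most $2h$ has a light consistent labelling $\lambda^*$ with $D(\lambda^*)=O_\Diamond$.*

*Proof.* Take a positional strategy that wins from $O_\Diamond$ in $G^\Diamond$. We may assume that it moves to $z_\Diamond$ at every incomplete $\Diamond$-vertex. Let $H$ be the graph on $O_\Diamond$ formed by the edges of $G$ that it permits. Every cycle of $H$ has an even least priority.

For $v\in O_\Diamond$ define $\rho(v^\circ)\in\mathbb N^h$ as follows. Component $i$ is the largest number of occurrences of priority $2i-1$ on a path of $H$ that starts in $v$ and contains no smaller priority. It is $0$ if $p(v)<2i-1$. This number is finite, since such a path cannot repeat a vertex of priority $2i-1$. For $v\notin O_\Diamond$ put $\rho(v^\circ)=\top$. Using the lexicographic order with $\top$ greatest, put
$$\rho(v^\bullet)=\begin{cases}\mathbf 0&\text{if }v\in V_\Diamond\cap I,\\ \min_{w\in vE}\rho(w^\circ)&\text{if }v\in V_\Diamond\setminus I,\\ \max_{w\in vE}\rho(w^\circ)&\text{if }v\in V_\square,\end{cases}$$
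where $\min\emptyset=\top$ and $\max\emptyset=\mathbf 0$. Then $\rho$ satisfies (C1) and (C2).

Let $v\in O_\Diamond$ and $i=\lceil p(v)/2\rceil$. By construction $\rho(v^\bullet)\le\tau$, where $\tau$ is either $\mathbf 0$ or $\rho(w^\circ)$ for some edge $(v,w)$ of $H$. Prefixing paths with $v$ shows that $\rho(v^\circ)$ is at least $\tau$ in each of the first $i$ components, and exceeds it in component $i$ if $p(v)$ is odd. So $\rho(v^\circ)\ge_i\rho(v^\bullet)$, strictly if $p(v)$ is odd.

There are at most $2k<2^j$ tokens. Apply Lemma 1(2) to those with a value other than $\top$, and label the rest $\top$. The resulting labelling is light. It is consistent because all comparisons are preserved. ∎

### 4.3 Lazy Lifting

The algorithm stores a labelling $\lambda$, which only increases and need not be light. It also stores a counter $c[a,x]$, initially zero, for every token $a$ and node $x$. Each arc $(a,b)$ is in one of four states, with the following guarantees:

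- *pending*, with no guarantee;
- *tight*, with $\lambda(a)=\lambda(b)\ne\top$;
- *asleep with key* $\ell$, with $\lambda(b)<\ell\le\lambda(a)$;
- *dropped*, with $\lambda(a)=\top$.

Labels change only through the operation $\mathsf{Raise}(a,\ell)$. It does nothing if $\ell\le\lambda(a)$. Otherwise it sets $\lambda(a):=\ell$, and makes pending all tight arcs incident with $a$ and all sleeping arcs $(a',a)$ with key at most $\ell$. This preserves the guarantees.

After a step, new tokens get the least label and a new arc is pending. The following rules are then applied until none is applicable.

**Inspect.** Choose a pending arc $(a,b)$.

1. Call $\mathsf{Raise}(a,\lambda(b))$. If now $\lambda(a)=\top$, drop the arc and end this inspection.
2. Let $x$ be the lowest common ancestor of $\lambda(a)$ and $\lambda(b)$. Increment $c[a,x]$.
3. If $c[a,x]=2\,\mathrm{cap}(x)$, raise $a$ to the least label greater than all leaves below $x$. The arc stays pending.
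4. Otherwise, make the arc tight if $\lambda(a)=\lambda(b)$, and put it to sleep with key $\lambda(a)$ if not.

**Support.** Suppose that no arc is pending, that $v\in V_\Diamond$ is complete with $\lambda(v^\bullet)\ne\top$, and that no arc $(w^\circ,v^\bullet)$ is tight. Raise $v^\bullet$ to the next label.

**Progress.** If (C3) fails at $v$, call $\mathsf{Raise}(v^\circ,\mathrm{prog}(\lambda(v^\bullet),p(v)))$.

Line 3 limits the work at a token regardless of its degree. The next two lemmas justify it.

**Lemma 4.** *Always $c[a,x]\le2\,\mathrm{cap}(x)$, and each arc $(a,b)$ increments $c[a,x]$ at most twice.*

*Proof.* When the counter reaches $2\,\mathrm{cap}(x)$, the label of $a$ leaves $x$ for good, so there are no further increments. After any other increment the arc is tight or asleep.

If $x$ is a leaf, the arc is tight. It is not inspected again before one of its ends has left $x$, so it contributes only once.

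If $x$ is not a leaf, then $\lambda(b)$ lies below an earlier child of $x$ than $\lambda(a)$. The arc is not inspected again before $\lambda(b)$ has reached the key, and has thus left that child. The node $x$ has at most two children other than its last one. ∎

**Lemma 5.** *At all times, $\lambda\le\lambda^*$ for every light consistent labelling $\lambda^*$ of the current game.*

*Proof.* Consider first an exploration step. It removes no arc, and complete vertices stay complete and keep their successors. So a light consistent labelling of the new game restricts to one of the old game. New tokens have the least label, so the claim is preserved.

Now fix $\lambda^*\ge\lambda$ and consider the rules. Line 1 of Inspect preserves the claim by (C1). Progress preserves it by (C3) and the monotonicity of $\mathrm{prog}$.

When Support applies to $v$, all arcs $(w^\circ,v^\bullet)$ are asleep or dropped. Thus $\lambda^*(w^\circ)\ge\lambda(w^\circ)>\lambda(v^\bullet)$ for all $w\in vE$. By (C2), the label $\lambda^*(v^\bullet)$ is $\top$ or one of these $\lambda^*(w^\circ)$. So it exceeds $\lambda(v^\bullet)$.

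Finally, consider line 3 of Inspect. By Lemma 4 there are at least $\mathrm{cap}(x)$ distinct tokens $b$ such that $(a,b)$ is an arc and $\lambda(b)$ has at some time been below $x$. Let $\ell$ be the first leaf below $x$. Each of these tokens satisfies
$$\ell\le\lambda(b)\le\lambda^*(b)\le\lambda^*(a).$$
If $\lambda^*(a)$ were at most the last leaf below $x$, then $\lambda^*$ would place all of them below $x$. This contradicts lightness. Hence $\lambda^*(a)$ is at least the new label of $a$. ∎

*Proof of Proposition 2.* Suppose that no rule applies. No arc is pending, so (C1) holds. Conditions (C2) and (C3) hold because Support and Progress do not apply. Lemma 2 gives $D(\lambda)\subseteq O_\Diamond$, and Lemmas 3 and 5 give the converse inclusion. We report $v$ when $\lambda(v^\circ)$ becomes $\top$. The tight arcs provide the strategy of Lemma 2.

It remains to bound the work, which also proves termination. Let $S$ be the sum of the capacities, so that $T$ has at most $S$ nodes. Lowest common ancestors take constant time after $O(S)$ preprocessing [8]. For each new vertex $v$ we spend $O(S)$ time to tabulate $\mathrm{prog}(\cdot,p(v))$ and to initialise the arrays of its tokens. Tight arcs are kept in doubly linked lists at both ends. A sleeping arc $(a,b)$ is kept in a bucket indexed by $b$ and its key.

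Every inspection drops an arc or increments a counter. By Lemma 4 there are at most $k^2+2k\cdot2S$ inspections. A call of $\mathsf{Raise}$ takes constant time, plus time proportional to the number of labels passed and arcs made pending. Each token passes at most $S$ labels overall. An arc that is made pending is charged to its previous inspection.

For Support and Progress we keep a list of vertices to be checked, which is processed when no arc is pending. A vertex $v$ is put on it when it is added or completed, when $\lambda(v^\bullet)$ changes, and when an arc into $v^\bullet$ ceases to be tight. Each check takes constant time and is charged to that event.

The total is $O(k^2+kS)$. Since $2^j<8k$, Lemma 1(1) gives the stated bound. ∎

## 5 Restricting to Undetermined Vertices

To obtain Theorem 2, we apply Proposition 2 to small parts of the game and summarise the remainder.

### 5.1 Local Games

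Let $A,U\subseteq V$. Think of $A$ as the set of vertices that $\alpha$ may still win.

**Definition 5.** The *local game* $L_\alpha(\mathcal G,A,U)$ is the incomplete game obtained from $G\cap U$ as follows.

- Add a complete sink $\bot$ of priority $0$ owned by $\alpha$.
- Every $v\in U\cap V_{\bar\alpha}$ is incomplete. It gets an edge to $\bot$ if it has a successor outside $A\cup U$.
- A vertex $v\in U\cap V_\alpha$ is incomplete iff $v\in I$ or $v$ has a successor in $A\setminus U$.

**Lemma 6.** *Let $L=L_\alpha(\mathcal G,A,U)$.*

1. *Suppose that $\mathcal G\sqsubseteq\mathcal G'$, $A'\cap V\subseteq A$, $U\subseteq U'$ and $(U'\setminus U)\cap V\subseteq A$. Then $L\sqsubseteq L_\alpha(\mathcal G',A',U')$.*
2. *Suppose that $D\subseteq A$ and that $D\cup\{z_\alpha\}$ is an $\alpha$-dominion of $G^\alpha$. Then $D\cap U\subseteq O_\alpha(L)$.*

*Proof.* For item 1, a vertex of $V$ outside $A\cup U$ is also outside $A'\cup U'$. Hence edges to $\bot$ persist. If $v\in U$ is complete in $L$, then $v\notin I$, and each of its successors lies in $U$ or outside $A\cup U$. So $v$ stays complete and gains no local edge.

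For item 2, let $\alpha$ follow her dominion strategy in the optimistic game of $L$. If the strategy leaves $U$, then it moves to $z_\alpha$ or into $A\setminus U$. The current vertex is then incomplete in $L$, and she wins at once. A vertex of $\bar\alpha$ in $D$ has all its successors in $D\subseteq A$, so it has no edge to $\bot$. Every remaining play ends in a sink of $\bar\alpha$ or is an infinite play that follows her strategy. ∎

### 5.2 The Algorithm

We use a partition of the vertices into *classes*. A new vertex starts as a singleton class, and classes change only by pairwise merges. We require that after step $t$ every cycle of $G_t$ lies inside one class. Two such partitions will be used: a single class, and the strongly connected components.

The algorithm keeps two sets $A_\Diamond$ and $A_\square$. Each class has a subset $U$ of *residents*, which includes all its vertices in $A_\Diamond\cap A_\square$. For each class and each player $\alpha$, an instance of Proposition 2 is run on $L_\alpha(\mathcal G,A_\alpha,U)$. To *start* a class means to record $r=|U|$ and to create both instances afresh with $k=2r+1$.

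Step $t$ is processed in three stages.

1. **Record the step.** A new vertex is put in both $A_\Diamond$ and $A_\square$, and its singleton class is started.
2. **Perform the merges.** In each merge, the vertices of the smaller class that lie in $A_\Diamond\cap A_\square$ are *moved* to the resident set $U$ of the larger class. Sizes count all vertices, and ties are broken arbitrarily. The other residents of the smaller class are *evicted*, that is, they cease to be residents, and its instances are discarded. If now $|U|>2r$, evict all residents outside $A_\Diamond\cap A_\square$ and start the merged class again.
3. **Propagate.** While some instance, for a player $\alpha$, has not received its current local game, feed it the missing steps and remove from $A_\alpha$ the residents that it reports.

During the life of an instance, its resident set only gains vertices of $A_\Diamond\cap A_\square$, and no vertex returns to $A_\alpha$. By Lemma 6(1), each instance therefore receives an exploration. This exploration has at most $2r+1$ vertices. Stage 3 terminates because the sets $A_\alpha$ only shrink during it.

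**Lemma 7.** *After step $t$ has been processed, $A_\alpha=O_\alpha(\mathcal G_t)$ for both players.*

*Proof.* We use induction on $t$. By (1), we have $O_\alpha(\mathcal G_t)\subseteq A_\alpha$ after stage 1. Lemma 6(2), with $D=O_\alpha(\mathcal G_t)$, shows that no vertex of this set is reported in stage 3. So the inclusion persists for both players.

For the converse, consider the end of stage 3. A non-resident in $A_\alpha$ is outside $A_{\bar\alpha}\supseteq O_{\bar\alpha}(\mathcal G_t)$, so $\alpha$ wins it in every extension. For a resident set $U$ with local game $L$ we have $U\cap A_\alpha=O_\alpha(L)$. Indeed, a resident belongs to $A_\alpha$ when it enters the instance, and is removed exactly when the instance reports it.

Let $\alpha$ play in $G_t^\alpha$ from a vertex of $A_\alpha$, as follows. At a resident $v\in U$ that she owns, she moves to $z_\alpha$ or into $A_\alpha\setminus U$ if she can. Otherwise $v$ is complete in $L$, and she follows the strategy of the instance. On reaching a non-resident in $A_\alpha$, she switches to a winning strategy.

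A resident of $\bar\alpha$ in $A_\alpha$ has all its local successors in $O_\alpha(L)$. In particular it has no edge to $\bot$, so all its successors in $G_t$ lie in $A_\alpha$. Thus the play stays in $A_\alpha$ until $\alpha$ reaches $z_\alpha$ or switches, and she is never stuck. An infinite play through residents eventually stays in one strongly connected component, and hence in one resident set. From then on it follows a winning strategy of that local game. So $\alpha$ wins, and $A_\alpha\subseteq O_\alpha(\mathcal G_t)$. ∎

The sets $W_\alpha=V\setminus A_{\bar\alpha}$ and $W_?=A_\Diamond\cap A_\square$ are thus available after every step.

We next construct the strategies. A *piece* is a nonempty set $P$ consisting of all vertices of one class that enter $W_\alpha$ at step $t$. Write $D=W_\alpha(\mathcal G_t)$, which is an $\alpha$-dominion of $G_t$ by Theorem 1. We run a fresh instance on the local game
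$$L_\alpha((G_t,\emptyset),D,P).$$
By Lemma 6(2), its strategy wins from all of $P$. For $v\in P\cap V_\alpha$, let $\sigma_\alpha(v)$ be a successor in $D\setminus P$ if there is one. Otherwise $v$ is complete in this local game, and $\sigma_\alpha(v)$ is the move given by the instance.

**Lemma 8.** *After step $t$, the strategy $\sigma_\alpha$ wins from $W_\alpha(\mathcal G_t)$ in every extension of $\mathcal G_t$.*

*Proof.* Let $v$ enter $W_\alpha$ at step $t'\le t$. If $\bar\alpha$ owns $v$, then by Theorem 1(3) it is complete in $\mathcal G_{t'}$ and has all its successors in $W_\alpha(\mathcal G_{t'})$. If $\alpha$ owns $v$, then $\sigma_\alpha(v)$ is defined and lies in that set. In both cases, every permitted move from $v$ is an edge of $G_{t'}$ into $W_\alpha(\mathcal G_{t'})$.

So $\alpha$ is never stuck, and entry times do not increase along a play. In an infinite play they eventually equal some $t'$. The play then uses only edges of $G_{t'}$, so it eventually stays in one class of step $t'$, and hence in one piece. There it follows a winning strategy. ∎

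*Proof of Theorem 2.* Correctness follows from Lemmas 7 and 8. For the running time, let $\mu$ bound the number of times that any vertex is moved. Let $q\ge1$ bound, for every $t$ and every class after step $t$, the number of its vertices that are new or were undetermined in $\mathcal G_{t-1}$. We count three kinds of work.

*Instances.* Every start has $1\le r\le q$, so $k\le4q$. By Proposition 2, its two instances cost $O(rqB(q))$ over their whole life. There are $n$ starts of new singletons. At any other start, more than half of the residents before the eviction have been moved in since the previous start of that class. So the new $r$ is less than twice the number of these moves, and no move is counted for two starts. The values of $r$ therefore sum to at most $n+2\mu n$.

*Local games.* For each resident set $U$ we store the edges inside it. For each resident and each $\alpha$ we count the successors in $A_\alpha\setminus U$ and those outside $A_\alpha\cup U$. These data, together with $I$, determine the local games. An exploration step updates them in constant time. When a vertex is moved, evicted or removed from some $A_\alpha$, we update them by scanning its incident edges, and record the resulting changes for stage 3. This happens at most $\mu+3$ times per vertex. At a start, the local games are read from the stored data in $O(r^2)$ time, which is covered by the cost of the instances. The remaining total is $O((1+\mu)(n+m))$.

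*Strategies.* The pieces are disjoint and have at most $q$ vertices each. A piece $P$ costs $O(|P|\,qB(q))$ plus a scan of its outgoing edges.

Apart from finding the merges, the total time is thus
$$O\big((1+\mu)\,(m+n\,q\,B(q))\big).\tag{2}$$

For (a), merge each new vertex at once into a single class. Then $\mu\le1$. By Theorem 1(2), a new vertex is undetermined and its addition changes the status of no other vertex. So we can take $q=u$ in (2).

For (b), let the classes be the strongly connected components. We can take $q=s$. The class of a vertex at least doubles in size whenever the vertex is moved, so $\mu\le\log s$. Chen, Kyng, Liu, Meierhans and Probst Gutenberg [4, Theorem 1.8] give a deterministic algorithm that explicitly maintains the strongly connected components of a directed graph under $m$ edge insertions in total time $m^{1+o(1)}$. We run it with spare isolated vertices and restart it whenever $n+m$ doubles. This supplies the merges in time $(n+m)^{1+o(1)}$, and (2) gives the stated bound. ∎

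## 6 Conclusion

The optimality theorem of [11] identifies the vertices that an explored part of a game decides. We have shown that for a fixed number of priorities all these vertices, with winning strategies, can be found without any delay and in nearly quadratic total time. The time is smaller when few vertices are undetermined at once, or when the strongly connected components are small.

Our bounds concern explicit graphs, and the algorithm has not been evaluated experimentally. Whether it has a useful symbolic counterpart remains open. Sparse games with large $u$ and $s$ also remain open. A bound of $O(n^{2-\varepsilon})$ for these would solve sparse Büchi games in the same time, which to our knowledge has not been achieved.
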